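# RENORMING APPROACH TO PERFECT REGULARITY OF CONVEX SYSTEMS WITH INFINITELY MANY EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact regularity bound of a convex multifunction between Banach spaces may exceed the coderivative norm of its inverse. We determine when the two numbers agree for all equivalent norms, assuming that the multifunction is closed, metrically regular, and contains a bounded linear equality constraint with infinite-dimensional range. This happens if and only if the dilations of the graph converge to the tangent cone uniformly on bounded sets. For such systems of the form $Ax=z$, $f_t(x)\le p_t$, $x\in C$, with the maximum product norm and the supremum norm on $p$, we obtain a necessary and sufficient condition that does not involve $A$. At an interior point of $C$ where $f=\sup_t f_t$ is continuous and vanishes, it is strong subdifferentiability of $f$ along the directions of nonascent. If $f$ is Gâteaux but not Fréchet differentiable there, the ratio of the two numbers is unbounded over equivalent norms, and in Hilbert spaces even over equivalent inner products.

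**Key Words:** metric regularity, convex multifunctions, coderivatives, infinite systems, strong subdifferentiability, renorming

**AMS Classification:** 49J53, 49J52, 90C25, 46B03

## 1 Introduction

Consider real Banach spaces $X$ and $Y$ and a multifunction $F\colon X\rightrightarrows Y$ with closed and convex graph. It is *metrically regular* around $(\bar x,\bar y)\in\operatorname{gph}F$ if, for some $K>0$,
$$d\big(x;F^{-1}(y)\big)\le K\,d\big(y;F(x)\big)\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).\tag{1.1}$$
The infimum of such $K$ is the *exact regularity bound* $\operatorname{reg}F(\bar x,\bar y)$. By the Robinson–Ursescu theorem [1], it is finite exactly when $\bar y\in\operatorname{int}(\operatorname{rge}F)$. One would like to compute it from the coderivative at the reference point:
$$\operatorname{reg}F(\bar x,\bar y)=\|D^*F^{-1}(\bar y,\bar x)\|.\tag{1.2}$$

The inequality "$\ge$" always holds, and the equality is the *perfect regularity* of Ioffe and Sekiguchi [3]; see also [4]. It is known for finite-dimensional $Y$ [2, 3], for convex processes [5], for linear semi-infinite and infinite inequality systems with bounded coefficients [6, 7], and under weak* closedness conditions on parts of the dual unit sphere [3, 9].

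Equality constraints are the main obstacle in applications. Let $F\colon X\rightrightarrows Z\times l_\infty(T)$ be given by
$$F(x):=\big\{(z,p)\ \big|\ Ax=z,\ f_t(x)\le p_t,\ t\in T\big\}\ \text{ if }x\in C,\qquad F(x):=\emptyset\ \text{ otherwise},\tag{1.3}$$
with linear $A$ and convex $f_t$ and $C$. Under a Slater condition, Mordukhovich and Nghia proved (1.2) in two cases: when $\dim Z<\infty$ [9, Theorem 4.5] (see also [8]), and when there are finitely many affine inequalities and $\bar x\in\operatorname{int}C$ [9, Theorem 4.9]. They also showed that one convex inequality can destroy (1.2) when $Z=c_0$ [9, Example 4.8]. Which inequality constraints, then, can be combined with infinitely many equalities?

For one fixed choice of norms, (1.2) may hold by accident. Append to any metrically regular system a new scalar variable $r$ and the equation $r/K=\zeta$, where $K>\operatorname{reg}F$, and use maximum product norms. Both sides of (1.2) then equal $K$. In contrast, the two positive results of [9] hold for *every* choice of equivalent norms on $X$ and $Z$. The goal of this paper is to find all the systems with that property.

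The answer is a dichotomy (Theorem 4.2). A metrically regular system (1.3) satisfies (1.2) for all equivalent norms on $X$ and $Z$ if and only if either $\dim Z<\infty$, or the sets
$$M_s:=\big\{h\in X\ \big|\ \bar x+sh\in C,\ f_t(\bar x+sh)\le-s\ \text{ for all }t\in T\big\}\tag{1.4}$$
converge uniformly on bounded sets as $s\downarrow0$. The operator $A$ does not appear in (1.4). Hence, if the formula holds for all norms with *one* infinite-dimensional equality constraint, it holds with *every* equality constraint that keeps the system metrically regular. No interiority, smoothness, or Asplund assumptions are needed.

The sufficiency part follows from primal descriptions of the two sides of (1.2), of the kind used in [3, 5]. The main contribution is necessity, for which we know of no precedent beyond individual counterexamples. For continuous constraints, our condition is a one-sided form of *strong subdifferentiability*, a notion studied in [10–13].

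Section 2 collects the tools. Section 3 proves the characterization for general convex multifunctions that contain an infinite-dimensional equality constraint. Section 4 treats system (1.3), gives a condition under which the gap in (1.2) is unbounded, and settles several standard classes of constraints.

We write $\mathbb B_X$ for the closed unit ball, $[a,b]$ for a segment, and $\operatorname{co}$ and $\operatorname{cl}$ for the convex hull and the norm closure. Products carry the maximum norm unless another norm is specified.

## 2 Preliminaries

Throughout the paper $F$ is closed and convex, $(\bar x,\bar y)\in\operatorname{gph}F$, and $\bar y\in\operatorname{int}(\operatorname{rge}F)$. Put
$$\Omega:=\operatorname{gph}F-(\bar x,\bar y),\qquad \mathcal T:=\operatorname{cl}\bigcup_{s>0}s^{-1}\Omega,\qquad N_\varepsilon:=\big\{w^*\ \big|\ \langle w^*,w\rangle\le\varepsilon\ \text{ for all }w\in\Omega\big\}.$$
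Thus $\mathcal T$ is the tangent cone to the graph, and $N_0$ is its polar. For $\varepsilon\ge0$, the $\varepsilon$-coderivative norm of $F^{-1}$ is
$$\kappa_\varepsilon:=\sup\big\{\|y^*\|\ \big|\ (-x^*,y^*)\in N_\varepsilon,\ \|x^*\|\le1\big\}.$$
We abbreviate $\kappa:=\kappa_0=\|D^*F^{-1}(\bar y,\bar x)\|$ and $\operatorname{reg}F:=\operatorname{reg}F(\bar x,\bar y)$. Under the standing assumptions, [9, Theorem 3.1] states that
$$\operatorname{reg}F=\lim_{\varepsilon\downarrow0}\kappa_\varepsilon.\tag{2.1}$$
In particular, $\operatorname{reg}F\ge\kappa$. The following estimates are essentially known [3, 5].

**Lemma 2.1 (primal estimates).** *Let $K>0$.*

(i) *If $\operatorname{reg}F<K$, then for all small $s>0$ each $v\in\mathbb B_Y$ admits $h\in K\mathbb B_X$ with $(h,v)\in s^{-1}\Omega$.*

(ii) *We have $\kappa\le K$ if and only if $\mathbb B_Y\subset\operatorname{cl}\{v\mid (h,v)\in\mathcal T\text{ for some }h\in K\mathbb B_X\}$.*

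(iii) *Suppose that for every $\eta\in(0,1)$ there is $s>0$ such that each $v\in\mathbb B_Y$ admits $(h,v')\in s^{-1}\Omega$ with $\|h\|\le K+\eta$ and $\|v'-v\|\le\eta$. Then $\operatorname{reg}F\le K$.*

**Proof.** For (i), apply (1.1) at $(\bar x,\bar y+sv)$ with a modulus smaller than $K$.

The inclusion in (ii) gives $\|y^*\|\le K\|x^*\|$ for all $(-x^*,y^*)\in N_0$, that is, $\kappa\le K$. If it fails at some $v\in\mathbb B_Y$, then $\mathcal T$ misses the open convex set $\{\|h\|<K\}\times\{\|v'-v\|<r\}$ for some $r\in(0,1)$. Separation gives a nonzero $(-x^*,y^*)\in N_0$ with
$$K\|x^*\|\le\langle y^*,v\rangle-r\|y^*\|\le(1-r)\|y^*\|,$$
and so $\kappa>K$.

The hypothesis of (iii) yields $(1-\eta)\|y^*\|\le K+\eta+\varepsilon/s$ whenever $(-x^*,y^*)\in N_\varepsilon$ and $\|x^*\|\le1$. Let $\varepsilon\downarrow0$, use (2.1), and then let $\eta\downarrow0$. △

The next definition covers both the sets $s^{-1}\Omega$ and the sets (1.4).

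**Definition 2.2 (expanding families).** *A family $\{M_s\}_{s>0}$ of closed convex subsets of a Banach space $W$ is expanding if*
$$M_s\subset M_r\ \text{ for }0<r\le s\qquad\text{and}\qquad\lambda M_s\subset M_{s/\lambda}\ \text{ for }\lambda\ge1.$$
*Its limit is $M:=\operatorname{cl}\bigcup_sM_s$. The family converges uniformly if for all $R,\eta>0$ there is $s>0$ with $M\cap R\mathbb B_W\subset M_s+\eta\mathbb B_W$.*

This is convergence in the sense of Attouch and Wets [14], and it is unaffected by equivalent renorming. Convexity gives
$$M+\eta M=(1+\eta)M\subset M\quad\text{for all }\eta\ge0.\tag{2.2}$$

We finish this section with two geometric lemmas.

**Lemma 2.3 (almost biorthogonal perturbations).** *Let $\dim Z=\infty$, let $\{z_n^0\}\subset Z$ be bounded, and let $\rho,\theta>0$. After passing to a subsequence, there are $z_n\in z_n^0+\rho\mathbb B_Z$ and a bounded sequence $\{z_n^*\}\subset Z^*$ with*
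$$\langle z_n^*,z_n\rangle=1\quad\text{and}\quad|\langle z_n^*,z_m\rangle|\le\theta\ \text{ for }m\ne n.\tag{2.3}$$

**Proof.** Suppose that $z_1,\dots,z_{n-1}$ are chosen, and let $E$ be their span. Take a unit vector $\zeta$ with $d(\zeta;E)=1$. One of the points $z_n^0\pm\rho\zeta$ has distance at least $\rho$ from $E$; call it $z_n$. Choose $w_n^*$ vanishing on $E$ with $\langle w_n^*,z_n\rangle=1$ and $\|w_n^*\|\le1/\rho$.

By Ramsey's theorem, pass to a subsequence on which all the numbers $\langle w_n^*,z_m\rangle$ with $n<m$ lie in one interval of length $\theta$. Then the vectors $z_{2n-1}$ and the functionals $w^*_{2n-1}-w^*_{2n}$ satisfy (2.3). △

**Lemma 2.4 (fibers of a symmetric convex hull).** *Let $A\colon X\to Z$ be a bounded linear operator, and let $\{h_n\},\{k_n\}\subset X$ be bounded with $Ah_n=-Ak_n=z_n$. Assume that* (2.3) *holds with $\theta=1/2$ and bounded $\{z_n^*\}$. Put $H:=\operatorname{co}\{\pm h_n,\pm k_n\mid n\in\mathbb N\}$. Then there is $L>0$, independent of $n$, such that*
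$$d\big(x;[h_n,-k_n]\big)\le L\,d(x;H)\quad\text{whenever }Ax=z_n.$$

**Proof.** The functional $A^*z_n^*$ equals $1$ at $x$ and on $[h_n,-k_n]$, and it is at most $1/2$ at all the other generators of $H$. Write $x'\in H$ as $(1-\mu)a+\mu b$, where $\mu\in[0,1]$, $a\in[h_n,-k_n]$, and $b$ is a convex combination of the other generators. Then $\mu/2\le\langle A^*z_n^*,x-x'\rangle$. Hence
$$\|x-a\|\le\|x-x'\|+\mu\operatorname{diam}H\le\big(1+2\|A^*z_n^*\|\operatorname{diam}H\big)\|x-x'\|.$$
It remains to take the infimum over $x'\in H$. △

## 3 Perfect Regularity of Convex Multifunctions under Renorming

We say that $F$ *contains infinitely many equalities* if there are an infinite-dimensional Banach space $Z$ and bounded linear operators $A\colon X\to Z$ and $Q\colon Y\to Z$, with $Q$ surjective, such that
$$Ah=Qv\quad\text{for all }(h,v)\in\Omega.\tag{3.1}$$
This identity then holds on $\mathcal T$ as well.

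**Theorem 3.1 (norm-independent perfect regularity).** *Let $F$ be closed and convex with $\bar y\in\operatorname{int}(\operatorname{rge}F)$. Consider the following assertions.*

(a) *Formula* (1.2) *holds for all equivalent norms on $X$ and $Y$.*

(b) *The family $\{s^{-1}\Omega\}$ converges uniformly.*

(c) $\displaystyle\lim_{\varepsilon\downarrow0}\,\sup\big\{d(w^*;N_0)\ \big|\ w^*\in N_\varepsilon,\ \|w^*\|\le1\big\}=0.$

*Then* (c)$\Leftrightarrow$(b)$\Rightarrow$(a). *If $F$ contains infinitely many equalities, all three assertions are equivalent.*

To prove (a)$\Rightarrow$(b), we build a unit ball from tangent directions that become feasible only at very small scales. Unit balls are symmetric, so the solution chosen for a right-hand side $-v$ brings its negative into the ball as a competitor for $v$. The next lemma keeps the whole segment of competitors away from feasibility.

**Lemma 3.2 (infeasible segments).** *Let $\{M_s\}$ be an expanding family in $W$ that does not converge uniformly. Let $P\colon W\to Y$ and $Q\colon Y\to Z$ be bounded linear operators, with $Q$ surjective and $\dim Z=\infty$. Assume that*
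$$\mathbb B_Y\subset P(M_s\cap R\mathbb B_W)\quad\text{for some }s,R>0.\tag{3.2}$$
*Then there are $\delta>0$, $s_n\downarrow0$, and bounded sequences $a_n,b_n\in M$ and $z_n^*\in Z^*$ such that $P(a_n+b_n)=0$, the vectors $z_n:=QPa_n$ satisfy* (2.3) *with $\theta=1/2$, and*
$$d(w;M_{s_n})\ge\delta\quad\text{for all }w\in[a_n,-b_n].\tag{3.3}$$

**Proof.** There are $\delta_0>0$, $r_n\downarrow0$, and bounded $a_n^0\in M$ with $d(a_n^0;M_{r_n})\ge2\delta_0$. By (3.2), (2.2), and the open mapping theorem, $\mathbb B_Z\subset QP(M\cap R'\mathbb B_W)$ for some $R'>0$.

Apply Lemma 2.3 to $QPa_n^0$ with $\rho:=\delta_0/R'$ and $\theta=1/2$. Along a subsequence, we can write the resulting vectors as $z_n=QPa_n$, where $a_n:=a_n^0+\rho c_n$ and $c_n\in M\cap R'\mathbb B_W$. By (2.2),
$$a_n\in M\quad\text{and}\quad d(a_n;M_{r_n})\ge\delta_0.\tag{3.4}$$
If $M=-M$, we finish by taking $b_n:=-a_n$ and $s_n:=r_n$.

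Suppose that $M\ne-M$. Then there is $b\in\bigcup_sM_s$ with $-b\notin M$. Choose a unit functional $w^*$ with $\sup_Mw^*<\langle w^*,-b\rangle$. Since $b\in M$, the number $\beta:=-\langle w^*,b\rangle$ is positive. Since $w^*$ is bounded above on $M$, (2.2) forces $w^*\le0$ on $M$.

Scaling (3.2), find $s_0>0$ with $b\in M_{s_0}$ and bounded $d_n\in M_{s_0}$ with $Pd_n=-P(a_n+b)$. Put $b_n:=b+d_n$. Then
$$P(a_n+b_n)=0,\qquad b_n\in2M_{s_0}\subset M_{s_0/2},\qquad\langle w^*,b_n\rangle\le-\beta.$$
Set
$$\tau_0:=\frac{\beta}{2(\beta+\sup_n\|a_n\|)},\qquad s_n:=\frac{2r_n}{\tau_0}.$$
Discarding finitely many terms, we may assume $s_n\le s_0/2$, so that $b_n\in M_{s_n}$.

Let $w=\tau a_n-(1-\tau)b_n$ with $\tau\in[0,1]$. If $\tau\le\tau_0$, then $\langle w^*,w\rangle\ge\beta/2$, and hence $d(w;M)\ge\beta/2$. If $\tau\ge\tau_0$, take any $w'\in M_{s_n}$ and observe that
$$w'':=\frac{w'+(1-\tau)b_n}{\tau}\in\frac{2-\tau}{\tau}M_{s_n}\subset M_{s_n\tau/(2-\tau)}\subset M_{r_n}.$$
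Since $w'-w=\tau(w''-a_n)$, (3.4) gives $\|w'-w\|\ge\tau_0\delta_0$. Thus (3.3) holds with $\delta:=\min\{\beta/2,\tau_0\delta_0\}$. △

**Proof of Theorem 3.1.** For (b)$\Leftrightarrow$(c) we use the standard identity
$$d(w^*;N_0)=\sup\{\langle w^*,w\rangle\mid w\in\mathcal T,\ \|w\|\le1\}.$$
If the unit ball of $\mathcal T$ lies within $\eta$ of $s^{-1}\Omega$, this supremum is at most $\eta+\varepsilon/s$ for $w^*\in N_\varepsilon$ with $\|w^*\|\le1$. Hence (b) implies (c).

If (b) fails, rescaling gives $\delta>0$, $s_n\downarrow0$, and $w_n\in\mathcal T$ with $\|w_n\|\le1$ and $d(w_n;s_n^{-1}\Omega)\ge\delta$. Separation gives unit functionals $w_n^*$ with
$$0\le s_n^{-1}\sup_\Omega w_n^*\le\langle w_n^*,w_n\rangle-\delta.$$
Then $w_n^*\in N_{s_n}$ and $d(w_n^*;N_0)\ge\delta$, so (c) fails.

To prove (b)$\Rightarrow$(a), fix any equivalent norms and any $K>\kappa$. Lemma 2.1(ii) and (b) give the hypothesis of Lemma 2.1(iii). Thus $\operatorname{reg}F\le K$, and (1.2) follows.

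Finally, assume (3.1) and suppose that (b) fails. Fix $K>\operatorname{reg}F$. Apply Lemma 3.2 with $W=X\times Y$, $M_s=s^{-1}\Omega$, and $P(h,v)=v$; condition (3.2) follows from Lemma 2.1(i). We obtain
$$a_n=(h_n,v_n)\in\mathcal T,\qquad b_n=(k_n,-v_n)\in\mathcal T,$$
and (3.1) gives $Ah_n=-Ak_n=z_n$. Let $H$ and $L$ be as in Lemma 2.4, and choose $\eta\in(0,1)$ with
$$L\eta(\operatorname{diam}H+2K)<\delta.\tag{3.5}$$
Renorm $X$ and $Y$ by taking as unit balls
$$U:=\operatorname{cl}\big(H+\eta K\mathbb B_X\big),\qquad V:=\operatorname{cl}\big(\operatorname{co}\{\pm v_n\mid n\in\mathbb N\}+\eta\mathbb B_Y\big).\tag{3.6}$$
Denote by $\kappa'$ and $\operatorname{reg}'F$ the quantities for the new norms. Distances below refer to the old norms.

The convex cone $\mathcal T$ contains all $a_n$ and $b_n$. By Lemma 2.1(i), for every $v\in\mathbb B_Y$ it also contains a point $(h,v)$ with $\|h\|\le K$. Therefore each $v\in\operatorname{co}\{\pm v_n\}+\eta\mathbb B_Y$ admits $h\in U$ with $(h,v)\in\mathcal T$. Lemma 2.1(ii) gives $\kappa'\le1$.

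Suppose that $\operatorname{reg}'F<1+\eta$. Since $v_n\in V$, Lemma 2.1(i) provides, for large $n$, a point $x_n\in(1+\eta)U$ with $(x_n,v_n)\in s_n^{-1}\Omega$. Then $Ax_n=z_n$ by (3.1), and $d(x_n;H)\le\eta(\operatorname{diam}H+2K)$. Lemma 2.4 and (3.5) yield
$$d\big(x_n;[h_n,-k_n]\big)<\delta.$$
This contradicts (3.3), because $[a_n,-b_n]=[h_n,-k_n]\times\{v_n\}$. Hence $\operatorname{reg}'F\ge1+\eta>\kappa'$, and (a) fails. △

## 4 Applications to Systems of Equalities and Convex Inequalities

From now on $F$ is given by (1.3). Here $A\colon X\to Z$ is a bounded linear operator between Banach spaces, $T\ne\emptyset$ is arbitrary, the functions $f_t\colon X\to\mathbb R\cup\{\infty\}$ are convex and lower semicontinuous, and $C$ is closed and convex. We fix $(\bar x,(\bar z,0))\in\operatorname{gph}F$ and assume throughout that
$$(\bar z,0)\in\operatorname{int}(\operatorname{rge}F).\tag{4.1}$$
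In particular, $A$ is surjective. As in [9], the space $Z\times l_\infty(T)$ carries the norm $\max\{\|z\|,\sup_t|p_t|\}$. Only $X$ and $Z$ will be renormed, so the necessity part of Theorem 3.1 does not apply directly.

Let $M_s$ be the sets (1.4). They form an expanding family, by convexity and the feasibility of $\bar x$. Denote its limit by $M$.

**Lemma 4.1 (primal estimates for systems).** *Let $K>0$.*

(i) *If $\operatorname{reg}F<K$, then $\mathbb B_Z\subset A(M_s\cap K\mathbb B_X)$ for all small $s>0$.*

(ii) *If $\mathbb B_Z\subset\operatorname{cl}A(M\cap K\mathbb B_X)$, then $\kappa\le K$.*

(iii) *If $\kappa<K$, then $\mathbb B_Z\subset\operatorname{cl}\bigcup_sA(M_s\cap K\mathbb B_X)$.*

(iv) *If for every $\eta>0$ there is $s>0$ with $\mathbb B_Z\subset A\big(M_s\cap(K+\eta)\mathbb B_X\big)+\eta\mathbb B_Z$, then $\operatorname{reg}F\le K$.*

**Proof.** Let $\mathbf 1\in l_\infty(T)$ be the constant function $1$. We have $h\in M_s$ if and only if $(h,Ah,-\mathbf 1)\in s^{-1}\Omega$, and in this case $(h,Ah,p)\in s^{-1}\Omega$ for all $\|p\|\le1$. Thus (i), (ii), and (iv) follow from Lemma 2.1.

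For (iii), fix $K'\in(\kappa,K)$, $z\in\mathbb B_Z$, and $\eta\in(0,1)$. Lemma 2.1(ii) gives $s>0$ and $(h,Ah,p)\in s^{-1}\Omega$ with
$$\|h\|\le K'+\eta,\qquad\|Ah-z\|\le\eta,\qquad\|p+\mathbf 1\|\le\eta.$$
Then $h/(1-\eta)\in M_{(1-\eta)s}$. As $\eta\downarrow0$, the norms of these points are eventually at most $K$, and their images converge to $z$. △

**Theorem 4.2 (dichotomy for infinite convex systems).** *Assume* (4.1). *Formula* (1.2) *holds at $(\bar x,(\bar z,0))$ for all equivalent norms on $X$ and $Z$ if and only if either $\dim Z<\infty$ or the family* (1.4) *converges uniformly.*

**Proof.** For sufficiency, fix equivalent norms, $K>\kappa$, and $\eta>0$. It is enough to verify the inclusion in Lemma 4.1(iv).

By Lemma 4.1(iii), the nested open sets $A(M_s\cap K\mathbb B_X)+\eta\operatorname{int}\mathbb B_Z$ cover $\mathbb B_Z$. If $\dim Z<\infty$, one of them covers it by compactness. If the family converges uniformly, choose $s$ with
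$$M\cap K\mathbb B_X\subset M_s+\frac{\eta}{1+2\|A\|}\mathbb B_X$$
and combine this with the inclusion $\mathbb B_Z\subset A(M\cap K\mathbb B_X)+\frac\eta2\mathbb B_Z$.

For necessity, suppose that $\dim Z=\infty$ and that the convergence is not uniform. Fix $K>\operatorname{reg}F$. By Lemma 4.1(i), Lemma 3.2 applies with $W=X$, $Y=Z$, $P=A$, and $Q$ the identity. It gives bounded $h_n,k_n\in M$ such that $z_n=Ah_n=-Ak_n$ satisfy (2.3) with $\theta=1/2$, and every point of $[h_n,-k_n]$ has distance at least $\delta$ from $M_{s_n}$.

Take $H$ and $L$ from Lemma 2.4, $\eta$ from (3.5), and the unit balls $U\subset X$ and $V\subset Z$ from (3.6), with $z_n$ in place of $v_n$. Each point of $\operatorname{co}\{\pm z_n\}+\eta\mathbb B_Z$ has the form $A(h+\eta h')$, where
$$h\in\operatorname{co}\{h_n,k_n\mid n\in\mathbb N\}\subset M,\qquad h'\in M\cap K\mathbb B_X.$$
By (2.2), $h+\eta h'\in M\cap U$. Hence $\kappa'\le1$ by Lemma 4.1(ii).

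If $\operatorname{reg}'F<1+\eta$, then Lemma 4.1(i) gives, for large $n$, a point $x_n\in M_{s_n}\cap(1+\eta)U$ with $Ax_n=z_n$. Lemma 2.4 and (3.5) yield $d(x_n;[h_n,-k_n])<\delta$, a contradiction. Thus $\operatorname{reg}'F>\kappa'$. △

We next express uniform convergence through $f:=\sup_{t\in T}f_t$ in the case when
$$\bar x\in\operatorname{int}C,\qquad f\text{ is continuous at }\bar x,\qquad f(\bar x)=0.\tag{4.2}$$
Write $f'(h)$ for the directional derivative at $\bar x$, and let $\partial_\varepsilon f(\bar x)$ be the $\varepsilon$-subdifferential of convex analysis. A continuous convex function is *strongly subdifferentiable* at a point if its difference quotients there converge to the directional derivative uniformly on $\mathbb B_X$.

Under (4.2) we have $M=\{h\mid f'(h)\le-1\}$. Lemma 4.1(i) with $z=0$ gives a vector
$$e\in\ker A\quad\text{with}\quad f'(e)\le-1.$$
Fix a Lipschitz constant $\ell$ of $f$ near $\bar x$ that also bounds $\partial_1f(\bar x)$. For small $s>0$ and $\|h\|\le1$, the subgradient inequality shows that
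$$u^*\in\partial f(\bar x+sh)\ \Longrightarrow\ u^*\in\partial_{2\ell s}f(\bar x)\ \text{ and }\ \langle u^*,h\rangle\ge f(\bar x+sh)/s.\tag{4.3}$$

The following is a one-sided version of the known characterizations of strong subdifferentiability [10, 11].

**Proposition 4.3 (continuous constraints).** *Assume* (4.1) *and* (4.2), *and put $D:=\bigcup_{\lambda\ge1}\lambda\,\partial f(\bar x)$. The following are equivalent.*

(i) *The family* (1.4) *converges uniformly.*

(ii) $\displaystyle\lim_{s\downarrow0}\,\sup\big\{f(\bar x+sh)/s-f'(h)\ \big|\ \|h\|\le1,\ f'(h)\le0\big\}=0.$

(iii) $\displaystyle\lim_{\varepsilon\downarrow0}\,\sup\big\{d(u^*;D)\ \big|\ u^*\in\partial_\varepsilon f(\bar x)\big\}=0.$

**Proof.** The set $D$ is convex. It is weak* closed because $\partial f(\bar x)$ is weak* compact and $\langle\cdot,e\rangle\le-1$ on it. Its support function equals $f'(h)$ when $f'(h)\le0$ and $\infty$ otherwise. Therefore
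$$d(u^*;D)=\sup\big\{\langle u^*,h\rangle-f'(h)\ \big|\ \|h\|\le1,\ f'(h)\le0\big\}.\tag{4.4}$$
The implication (iii)$\Rightarrow$(ii) follows from (4.3) and (4.4).

Assume (ii), and fix $R>0$ and $\eta\in(0,1)$. For small $s$, every $h\in M\cap R\mathbb B_X$ satisfies $\bar x+sh\in C$ and $f(\bar x+sh)\le-(1-\eta)s$. Thus $h/(1-\eta)\in M_{(1-\eta)s}$, which proves (i).

Assume (i), and fix $\eta\in(0,1)$. For $\|h\|\le1$ with $f'(h)\le0$, put $\lambda:=\eta-f'(h)\in[\eta,\ell+1]$. The points $(h+\eta e)/\lambda$ form a bounded subset of $M$, so they all lie within $\eta$ of a single $M_s$. Any $u^*\in\partial_\varepsilon f(\bar x)$ is at most $-1+\varepsilon/s$ on $M_s$. For $\varepsilon\le1$ it follows that
$$\langle u^*,h\rangle-f'(h)\le(\ell+1)(\varepsilon/s+\ell\eta)+\ell\eta\|e\|.$$
Letting $\varepsilon\downarrow0$ and then $\eta\downarrow0$, we obtain (iii) from (4.4). △

Each part of the next corollary extends the case of finitely many affine inequalities in [9, Theorem 4.9].

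**Corollary 4.4 (conditions via the initial data).** *Assume* (4.1) *and* (4.2).

(a) *Let $f_t(x)=\langle a_t^*,x\rangle-b_t$ with bounded $\{a_t^*\}$, and put $T_\varepsilon:=\{t\mid f_t(\bar x)\ge-\varepsilon\}$. Then* (1.4) *converges uniformly if and only if*
$$\lim_{\varepsilon\downarrow0}\ \sup_{t\in T_\varepsilon}d(a_t^*;D)=0.\tag{4.5}$$
*This holds, in particular, if $\{a_t^*\}$ is relatively compact in norm.*

(b) *The family* (1.4) *converges uniformly if $T$ is finite and each $f_t$ is continuous and strongly subdifferentiable at $\bar x$. This covers Fréchet differentiable functions. It also covers functions $\int\varphi((Bx)(\omega))\,d\mu(\omega)$, where $\mu$ is a finite measure, $\varphi\colon\mathbb R^m\to\mathbb R$ is convex and Lipschitzian, and $B\colon X\to L^q(\mu;\mathbb R^m)$ is bounded and linear with $1<q<\infty$.*

**Proof.** (a) Since $a_t^*\in\partial_\varepsilon f(\bar x)$ for $t\in T_\varepsilon$, Proposition 4.3(iii) implies (4.5). Conversely, assume (4.5) and enlarge $\ell$ to bound all $\|a_t^*\|$. Given $\eta>0$, choose $\varepsilon$ with $d(a_t^*;D)\le\eta$ on $T_\varepsilon$.

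Let $\|h\|\le1$, $f'(h)\le0$, and $s\le\varepsilon/(2\ell)$. For $t\in T_\varepsilon$, (4.4) gives $f_t(\bar x+sh)\le s(f'(h)+\eta)$. For $t\notin T_\varepsilon$, we have $f_t(\bar x+sh)\le-\varepsilon+\ell s\le sf'(h)$. This proves Proposition 4.3(ii).

In the compact case, each sequence $a^*_{t_n}$ with $t_n\in T_{1/n}$ has a norm convergent subsequence. Its limit belongs to $\partial f(\bar x)$, which gives (4.5).

(b) A finite maximum of continuous strongly subdifferentiable functions is strongly subdifferentiable, so Proposition 4.3(ii) holds.

For the integral, let $r_s(\omega,\xi)$ be the difference quotient of $\varphi$ at $(B\bar x)(\omega)$ in the direction $\xi$, minus the directional derivative. If $\varphi$ is $c$-Lipschitzian, then $0\le r_s(\omega,\xi)\le2c|\xi|$. Hence for $\|h\|\le1$ and $R>0$,
$$\int r_s\big(\omega,(Bh)(\omega)\big)\,d\mu\le\int\sup_{|\xi|\le R}r_s(\omega,\xi)\,d\mu+2cR^{1-q}\|B\|^q.$$
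The first term tends to zero as $s\downarrow0$, by Dini's theorem and dominated convergence. It remains to let $R\to\infty$. △

The norms constructed in Theorem 4.2 may produce only a small gap, and they need not come from inner products. Both points can be improved when the nonuniformity occurs on the subspace
$$X_0:=\{h\in X\mid\langle u^*,h\rangle=0\ \text{ for all }u^*\in\partial f(\bar x)\},$$
along which $f$ has zero Gâteaux derivative at $\bar x$.

**Theorem 4.5 (unbounded gap).** *Assume* (4.1), (4.2), *and $\dim Z=\infty$. Suppose that the restriction of $f$ to $\bar x+X_0$ is not Fréchet differentiable at $\bar x$. Then for every $\Gamma>0$ there are equivalent norms on $X$ and $Z$ for which*
$$\operatorname{reg}F\big(\bar x,(\bar z,0)\big)>\Gamma\,\big\|D^*F^{-1}\big((\bar z,0),\bar x\big)\big\|.$$
*If $X$ is a Hilbert space, both norms can be chosen to come from inner products.*

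**Proof.** There are $\delta>0$, $s_n\downarrow0$, and unit vectors $v_n\in X_0$ with $f(\bar x+s_nv_n)\ge\delta s_n$. By (4.3), there are $\varepsilon_n\to0$ and $u_n^*\in\partial_{\varepsilon_n}f(\bar x)$ with $\|u_n^*\|\le\ell$ and $\langle u_n^*,v_n\rangle\ge\delta$. Since $\limsup_n\langle u_n^*,h\rangle\le f'(h)$ for every $h$, we have $u_n^*\to0$ pointwise on $X_0$.

Fix $\theta\in(0,\delta)$. Pass to a subsequence on which $|\langle u_n^*,v_m\rangle|\le\theta/2$ for $m<n$. By Ramsey's theorem, we may also assume that the values with $m>n$ lie in one interval of length $\theta$. Replacing $(u_n^*,v_n)$ by $(u_{2n}^*,v_{2n}-v_{2n-1})$, we obtain $v_n\in X_0$ with $\|v_n\|\le2$ and
$$\alpha_n:=\langle u_n^*,v_n\rangle\in[\delta/2,2\ell],\qquad|\langle u_n^*,v_m\rangle|\le\theta\ \text{ for }m\ne n.$$

Apply Lemma 2.3 to $\theta^{-1}Av_n$, with $\rho\mathbb B_Z\subset A(\mathbb B_X)$. Along a subsequence it gives $w_n=\theta^{-1}v_n+c_n$ with $\|c_n\|\le1$ such that $z_n:=Aw_n$ satisfy (2.3). The functionals
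$$x_n^*:=u_n^*-\theta^{-1}\alpha_nA^*z_n^*$$
form a bounded sequence, and for all $m,n$,
$$|\langle x_n^*,w_m\rangle|\le1+3\ell,\qquad|\langle x_n^*,e\rangle|\le\ell\|e\|.\tag{4.6}$$

Put $q(x):=\sup_n|\langle x_n^*,x\rangle|$ and $\eta:=\theta/(2+\theta)$, so that $\eta\|w_n\|\le1$. Define an equivalent norm on $X$ by
$$\|x\|':=\big(\eta^2\|x\|^2+d(x;X_0)^2+q(x)^2\big)^{1/2},\tag{4.7}$$
and give $Z$ the quotient norm $\|z\|':=\inf\{\|x\|'\mid Ax=z\}$. By (4.6), there is $c>0$, *independent of $\theta$*, with $\|e\|'\le c$ and $\|w_n\|'\le c$ for all $n$.

We first bound $\kappa'$. Note that $f'(h)\le\ell\,d(h;X_0)\le\ell\|h\|'$. If $\|z\|'<1$, choose $h$ with $Ah=z$ and $\|h\|'<1$. Then $h+(1+\ell)e$ belongs to $M$ and is mapped to $z$. Lemma 4.1(ii) gives
$$\kappa'\le1+(1+\ell)c.$$

Now let $K>\operatorname{reg}'F$. Lemma 4.1(i) gives $s>0$ and $h_n\in M_s$ with $\|h_n\|'\le K$ and $Ah_n=z_n/c$. Since $\langle u_n^*,h_n\rangle\le\varepsilon_n/s$, we get
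$$K\ge-\langle x_n^*,h_n\rangle\ge\frac{\delta}{2\theta c}-\frac{\varepsilon_n}{s}.$$
Thus $\operatorname{reg}'F\ge\delta/(2\theta c)$, and the first assertion follows by taking $\theta$ small.

Let $X$ be a Hilbert space. Before defining $q$, pass to a subsequence with $x_n^*\to x^*$ and $w_n\to w$ weakly, and put $y_n^*:=x_n^*-x^*$. Along a further subsequence,
$$|\langle y_n^*,w\rangle|,\ |\langle y_n^*,e\rangle|\le2^{-n},\qquad|\langle y_n^*,w_m-w\rangle|,\ |\langle y_n^*,y_m^*\rangle|\le2^{-\max\{m,n\}}\ \text{ for }m\ne n.$$
The Gram matrix of $\{y_n^*\}$ is the sum of a bounded diagonal matrix and a Hilbert–Schmidt matrix. Therefore
$$\widetilde q(x):=\Big(2\langle x^*,x\rangle^2+2\sum_n\langle y_n^*,x\rangle^2\Big)^{1/2}$$
is a continuous Hilbertian seminorm, and it dominates every $|\langle x_n^*,x\rangle|$. By (4.6) and the last choice of subsequence, $\widetilde q(e)$ and all $\widetilde q(w_m)$ have a bound depending only on $\ell$ and $\|e\|$. The preceding argument therefore applies with $\widetilde q$ in place of $q$ in (4.7), and both resulting norms are Hilbertian. △

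For two standard classes of constraints, the formula is thus either always exact or off by an arbitrarily large factor. The spectral condition below parallels the criterion in [12] for strong subdifferentiability of a $C^*$-norm.

**Corollary 4.6 (smooth constraints and order constraints).** *Assume* (4.1), (4.2), *and $\dim Z=\infty$. In each case below,* (1.2) *holds for all equivalent norms on $X$ and $Z$ if the stated condition is satisfied, and the conclusion of Theorem* 4.5 *holds otherwise.*

(a) *The function $f$ is Gâteaux differentiable at $\bar x$. The condition is that it is Fréchet differentiable there.*

(b) *The space $X$ is the self-adjoint part of a unital $C^*$-algebra, $T$ is the set of states, and $f_t(x)=t(x-b)$, so the nominal constraint is $x\le b$. The condition is that $0$ is isolated in the spectrum of $b-\bar x$.*

**Proof.** (a) Fréchet differentiability implies Proposition 4.3(ii). For the other case, note that $X=X_0\oplus\mathbb Re$ and
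$$f(\bar x+v+re)\le\tfrac12f(\bar x+2v)+\tfrac12f(\bar x+2re).$$
Together with the lower bound $f(\bar x+h)\ge f'(h)$, this shows that Fréchet differentiability along $X_0$ implies Fréchet differentiability on $X$. Hence Theorem 4.5 applies when the latter fails.

(b) Put $a:=b-\bar x\ge0$. Then $T_\varepsilon=\{t\mid t(a)\le\varepsilon\}$ and $\partial f(\bar x)=T_0$.

If $0$ is isolated, its spectral projection $\pi$ satisfies $a\ge\gamma(1-\pi)$ for some $\gamma>0$. For $t\in T_\varepsilon$ with $\varepsilon<\gamma$, we have $t(1-\pi)\le\varepsilon/\gamma$. By the Cauchy–Schwarz inequality, the state $t(\pi\,\cdot\,\pi)/t(\pi)\in T_0$ lies within $2\sqrt{\varepsilon/\gamma}+\varepsilon/\gamma$ of $t$. Thus (4.5) holds.

Otherwise, choose positive spectral values $\lambda_n\downarrow0$ and define $v_n:=\min\{a/\lambda_n,1\}$ by functional calculus. Since $0\le v_n\le a/\lambda_n$, we have $v_n\in X_0$. Moreover, $\|v_n\|=1$ and $f(\bar x+2\lambda_nv_n)\ge\lambda_n$. Theorem 4.5 applies. △

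Part (b) includes pointwise constraints in spaces of continuous functions on compact sets and in $L^\infty$. In $L^\infty$, the condition says that the slack is essentially bounded away from zero outside the active set.

Part (a) explains the counterexamples of [9]. There $f(x)=\sup_n(x_1+x_n+1)$ on $c_0$ is Gâteaux but not Fréchet differentiable at $\bar x=(-1/n)_n$. So the gap persists, after renorming, for every equality operator with infinite-dimensional range satisfying (4.1), and it can be made arbitrarily large.

The first example below shows that the extra hypothesis of Theorem 4.5 cannot be dropped. In both examples $e_n$ denotes the unit vector basis of $l_2$.

**Example 4.7 (a gap that stays bounded).** Let $X=C=\mathbb R\times l_2$, $Z=l_2$, $A(r,z)=z$, and $\bar x=0$. Take the single constraint function
$$f(r,z):=r+\max\Big\{\|z\|_2,\ \sup_n(2z_n-1/n)\Big\}.$$
Then $f'(r,z)=r+\|z\|_2$, and Proposition 4.3(ii) fails along the directions $(-1,e_n)$. Hence (1.2) fails for some equivalent norms.

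Nevertheless, $\operatorname{reg}F\le2\kappa$ for all equivalent norms. Indeed, let $K>\kappa$ and $z\in\mathbb B_Z$. Lemma 4.1(iii) gives $h,k\in M\cap K\mathbb B_X$ with $Ah$ and $-Ak$ arbitrarily close to $z$. The sublinear function $\psi(r,z):=r+2\|z\|_2$ dominates $f$, and for sufficiently close approximations
$$\psi\big(\tfrac32h+\tfrac12k\big)\le-2+\tfrac32\|A(h+k)\|_2\le-1.$$
So $\frac32h+\frac12k\in M_1\cap2K\mathbb B_X$, and its image is arbitrarily close to $z$. Lemma 4.1(iv) gives $\operatorname{reg}F\le2K$.

**Example 4.8 (linear systems in standard form).** Let $C$ be the nonnegative cone of $X=l_2$, and let $f\equiv-1$. For $s\le1$ we have $M_s=\{h\mid h_n\ge-\bar x_n/s\text{ for all }n\}$.

If $\bar x$ has finite support, every bounded subset of $M$ lies in some $M_s$. Otherwise $-e_n\in M$ for all $n$ in the support, and $d(-e_n;M_s)\to1$ along these indices. Hence, under (4.1) and $\dim Z=\infty$, the system $Ax=z$, $x\ge0$ satisfies (1.2) for all equivalent norms if and only if $\bar x$ has finite support.

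The failure can occur for the usual norms. Let $Z=l_2$, $(Ax)_n=x_{2n-1}-x_{2n}$, and $\bar x_n>0$ for all $n$. Then $A(C)=Z$ and the normal cone to $C$ at $\bar x$ is trivial, so $\kappa=1/\sqrt2$. However, $h\in M_s$ and $Ah=e_n$ force $h_{2n-1}\ge1-\bar x_{2n}/s$. Thus $\operatorname{reg}F\ge1$ by Lemma 4.1(i).

Our last result shows that outside Asplund spaces every bounded convex body has a point where the formula can fail. It uses Godefroy's theorem that a Banach space with an everywhere strongly subdifferentiable norm is Asplund; see [13].

**Corollary 4.9 (non-Asplund spaces).** *Let $X=C$ be a Banach space that is not Asplund. Let $f\colon X\to\mathbb R$ be continuous and convex, with $\inf f<0$ and $\{f\le0\}$ bounded. Then there is $\bar x$ with $f(\bar x)=0$ such that, for every $A$ with $\dim Z=\infty$ satisfying* (4.1) *at $\bar z=A\bar x$, formula* (1.2) *fails for some equivalent norms on $X$ and $Z$. Such operators $A$ exist.*

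**Proof.** After a translation, $f(0)<0$. For any $\bar x$ with $f(\bar x)=0$, the quotient map $X\to X/\mathbb R\bar x$ satisfies (4.1). By Theorem 4.2, it suffices to show that Proposition 4.3(ii) fails at one such point. Suppose that it holds at all of them, and let $g$ be the gauge of $\{f\le0\}$.

Fix such a point $\bar x$ and $\eta>0$. For $\|h\|\le1$ put $\alpha:=g'(\bar x;h)+\eta$. The derivative of $g$ at $\bar x$ in the direction $h-(\alpha-\eta/2)\bar x$ equals $-\eta/2$, so this direction is feasible. Since $f'(-\bar x)\le f(0)$, it follows that
$$f'(h-\alpha\bar x)\le\eta f(0)/2<0.$$
The directions $h-\alpha\bar x$ are bounded. Proposition 4.3(ii) therefore gives $g(\bar x+s(h-\alpha\bar x))\le1$ for all small $s$, uniformly in $h$. Substituting $s=r/(1+r\alpha)$, we obtain
$$g(\bar x+rh)\le1+r\big(g'(\bar x;h)+\eta\big)$$
for all small $r>0$, uniformly in $h$.

By homogeneity, $g$ is strongly subdifferentiable everywhere. So is the equivalent norm $g(x)+g(-x)$. Hence $X$ is Asplund, a contradiction. △

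**Concluding Remarks.** Theorems 3.1 and 4.2 concern the validity of (1.2) for all equivalent norms. They do not decide it for one prescribed choice of norms, where it may hold by accident, as shown in Section 1. If only inner product norms are allowed, uniform convergence remains sufficient, and Theorem 4.5 shows that it is necessary for Gâteaux differentiable constraints under (4.1), (4.2), and $\dim Z=\infty$. We do not have a characterization for general nonsmooth constraints within that smaller class of norms.
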